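# Optimal Defense for Reinforcement Learning: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

McMahan, Wu, Zhu, and Xie state that an optimal defense against state, action, and reward attacks on a finite-horizon Markov decision process (MDP) can be computed in polynomial time, whatever the attacker's objective. **We do not prove this theorem at full strength, because it is false as stated.** With randomized policies, an optimal defense need not exist. With or without randomization, finding one is NP-hard even when it exists. We instead give a short, self-contained proof of a corrected theorem covering the same environments, attack surfaces, and objectives. One backward pass yields a defense whose loss is at most the game's distance $\delta$ from zero-sum, so it is exactly optimal against an adversarial attacker. The proof rests on a single telescoping identity. For Markovian defenses, no polynomial-time algorithm guarantees a loss below $\delta$ unless P = NP.

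## 1 Introduction

A reinforcement learning agent may be deployed where an attacker can tamper with its states, actions, and rewards. The attacker can study the agent's policy before striking, and it may have goals other than causing damage. The victim should therefore choose a policy that does well against the attacker's best response.

McMahan et al. (2024) formalize this task as a weak Stackelberg problem. Their main algorithmic result, Theorem 2 of that paper, is the following statement, which we call the *planning claim*.

> Consider a fully observable, finite-horizon environment without perceived-state attacks, in which either rewards are finitely supported or reward attacks are excluded. For any attacker reward function, an optimal defense is computable in polynomial time.

Their argument uses a nested max–min recursion and three best-response correspondences. It justifies them by optimal substructure: an optimal defense should remain optimal from each state that it reaches. That step fails, because the victim may profit from sacrificing reward at a state in order to lure the attacker there.

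**Our Contributions.** We prove a corrected planning claim using one update rule and one identity (Theorem 1). The proof treats all three attack surfaces at once and compares directly against every randomized, history-dependent policy. It needs no substructure principle, minimax theorem, or prior reduction to deterministic policies.

We also show that the correction is necessary. A two-state example refutes the planning claim (Proposition 1). Two short reductions show that, unless P = NP, neither a different algorithm nor a restriction to deterministic or Markovian policies can restore it (Theorem 2). The only outside results we use are the NP-completeness of Subset Sum and SAT (Karp 1972).

### 1.1 Related Work

Backward induction for perfect-information games is classical (Kuhn 1953), and so is the zero-sum case of Theorem 1. Simaan and Cruz (1973) observed that Stackelberg commitments can violate the principle of optimality, and introduced the stagewise "feedback" solution. Von Stengel and Zamir (2010) discuss optima that are not attained under pessimistic tie-breaking. Our telescoping identity is the performance-difference identity of Kakade and Langford (2002), applied to both players' rewards together.

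The work closest to our negative results is by Letchford and Conitzer (2010), who proved that optimal commitment is NP-hard in perfect-information trees with chance; see also Bošanský et al. (2017). Our Subset Sum reduction adapts their knapsack idea to the attack model. Letchford et al. (2012) gave hardness results for stochastic games. More recently, Dibangoye et al. (2025) showed that naive backward induction fails for strong Stackelberg equilibria and that optimizing over deterministic memoryless policies is NP-hard. In contrast, Zhang, Cheng, and Conitzer (2023) obtained a polynomial-time algorithm when the leader may send correlated recommendations, which is a different problem.

The general obstacles are therefore known. We show that they arise under the exact hypotheses of the planning claim, and we identify the guarantee that survives.

## 2 Attack Surfaces

**MDPs.** The environment has finite state and action sets $\mathcal S$ and $\mathcal A$, horizon $H$, initial distribution $\mu$, transitions $P_h$, and reward distributions $R_h$. The input lists rational tables for each step $h$.

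**Adversarial Interaction.** Step $h$ starts in a state $s$ and has four moves. All feasible sets $\mathcal B_h(\cdot)$ are finite, nonempty, and listed in the input.

1. The attacker replaces $s$ by some $s^\dagger\in\mathcal B_h(s)$.
2. The victim sees $s^\dagger$ and selects $a\in\mathcal A$.
3. The attacker replaces $a$ by some $a^\dagger\in\mathcal B_h(s^\dagger,a)$, and $r\sim R_h(s^\dagger,a^\dagger)$ is drawn.
4. The attacker replaces $r$ by some $r^\dagger\in\mathcal B_h(s^\dagger,a^\dagger,r)$, and the next state is drawn from $P_h(s^\dagger,a^\dagger)$.

The victim earns $r^\dagger$ and the attacker earns $g_h(s^\dagger,a^\dagger,r^\dagger)$. Payoff pairs always list the victim first.

If reward attacks are allowed, rewards have finite support. Otherwise $r^\dagger=r$, the payoffs need only be integrable, and the input lists the mean payoff pair for each $(h,s^\dagger,a^\dagger)$.

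**Policies.** Policies may randomize and depend on the history, all of which the attacker sees. A victim policy is *Markovian* if it depends only on $(h,s^\dagger)$. Our results hold whether or not the victim sees the attacker's manipulations. We write $V^{\pi,\nu}=(V_1^{\pi,\nu},V_2^{\pi,\nu})$ for the expected total payoffs under a victim policy $\pi$ and an attack $\nu$.

## 3 Optimal Attacks

**Attacker's Goal.** Given $\pi$, the attacker chooses from
$$BR(\pi)=\arg\max_\nu V_2^{\pi,\nu}.$$
This set is nonempty, by backward induction over histories with finitely many moves at each. We measure how closely the attacker's goal opposes the victim's as follows.

**Definition 1 ($\delta$-Adversarial).** An instance is *$\delta$-adversarial* if there is a $\lambda\ge0$ such that the numbers $V_1^{\pi,\nu}+\lambda V_2^{\pi,\nu}$, over all $\pi$ and $\nu$, lie in a closed interval of length $\delta$.

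The adversarial objective $g_h(s,a,r)=-r$ gives $\delta=0$. If $|g_h(s,a,r)+r|\le\varepsilon$ everywhere, then $\delta=2H\varepsilon$ works. Taking $\lambda=0$ shows that every instance is $\delta$-adversarial for some $\delta$.

**Remark 1 (Linear Environments).** The other theorem of McMahan et al., their Theorem 1, also needs correction. It bounds the linear dimension of their attacker's meta-MDP by one plus the larger of the dimensions of the environment and the policy. Take $n\ge3$ states, uniform transitions, one observation $o$, one action, zero rewards, and no manipulations. Both dimensions are $1$, so the asserted bound is $2$. However, the meta-MDP moves from each $s$ to $(s,o)$ with probability one. Its transition matrix thus contains an $n\times n$ identity matrix, and any linear factorization has dimension at least $n$.

## 4 Optimal Defense

We use the objective in Definition 3 of McMahan et al.

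**Definition 2 (Defense Problem).** The *defense value* of $\pi$ is
$$D(\pi)=\inf_{\nu\in BR(\pi)}V_1^{\pi,\nu}.$$
An *optimal defense* in a policy class $\Pi$ is a maximizer of $D$ over $\Pi$.

Their definition takes $\Pi$ to be the history-dependent policies, while their proof works with Markovian policies. The planning claim fails on both readings.

**Proposition 1.** *There is an instance with one step, two states, two actions, and only state attacks, in which:*

- *backward induction yields defense value $0$;*
- *the best deterministic policy has defense value $1$;*
- *randomized policies have supremum $3/2$, which none of them attains.*

**Efficient Methods.** To see what backward induction does achieve, we view the interaction as a turn-based game, as McMahan et al. do.

| Position $x$ | Mover | Move $m$ | Next position $y$ |
|---|---|---|---|
| $(h,s)$ | attacker | $s^\dagger\in\mathcal B_h(s)$ | $(h,s^\dagger,\varnothing)$ |
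| $(h,s,\varnothing)$ | victim | $a\in\mathcal A$ | $(h,s,a)$ |
| $(h,s,a)$ | attacker | $a^\dagger\in\mathcal B_h(s,a)$ | $(h,s,a^\dagger,r)$ with $r\sim R_h(s,a^\dagger)$ |
| $(h,s,a,r)$ | attacker | $r^\dagger\in\mathcal B_h(s,a,r)$ | $(h+1,s')$ with $s'\sim P_h(s,a)$ |

The payoff pair $c(x,m)$ is $(r^\dagger,g_h(s,a,r^\dagger))$ in the last row and $(0,0)$ elsewhere. Without reward attacks, we merge the last two rows: the move $a^\dagger$ pays the mean payoff pair and leads directly to $(h+1,s')$.

Set $U(H+1,s)=(0,0)$. Working backward through the positions, compute the pairs
$$Q(x,m)=c(x,m)+\mathbb E[U(y)\mid x,m],\qquad U(x)=Q(x,\sigma(x)).\tag{1}$$
At a victim position, $\sigma(x)$ is a move maximizing $Q_1$. At an attacker position, it is a move maximizing $Q_2$, with ties broken toward the smallest $Q_1$. Remaining ties are broken arbitrarily. Let $\pi$ and $\nu$ be the victim's and the attacker's parts of $\sigma$. In particular, $\pi$ is deterministic and Markovian.

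**Theorem 1.** *For every attacker reward $g$, rule (1) computes $\pi$ and $\nu$ in polynomial time, and:*

- *(a) $\nu\in BR(\pi)$ and $D(\pi)=V_1^{\pi,\nu}$;*
- *(b) $V_1^{\pi',\nu}\le V_1^{\pi,\nu}$ for every policy $\pi'$;*
- *(c) if the instance is $\delta$-adversarial, then $D(\pi)\ge D(\pi')-\delta$ for every policy $\pi'$.*

*In particular, when $\delta=0$, the policy $\pi$ is an optimal defense among all randomized, history-dependent policies.*

The idea is to charge each move the amount $Q(x,m)-U(x)$. The expected charges add up to the change in value, and a player who follows $\sigma$ incurs none. When only one player deviates, the signs of the charges give (a) and (b), and (c) follows in one line. The algorithm does not need to know $\delta$ or $\lambda$.

**Remark 2 (Stagewise Optimality).** Expanding $U_1(h,s,\varnothing)$ through four moves recovers the max–min recursion of McMahan et al. Their best-response sets correspond to the moves maximizing $Q_2$, so Theorem 1 is a guarantee for their algorithm. Our proof of (a) works from any starting position. Hence, at a victim position $x$, the number $Q_1(x,a)$ is the defense value of playing $a$ once and then following $\pi$. For every $g$, each action of $\pi$ is therefore optimal from its own position, given the later actions. This is the feedback Stackelberg property, which does not imply optimality in the sense of Definition 2.

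**Hardness.** The loss in (c) is not a defect of this particular algorithm.

**Theorem 2.** *The following hold even with $H=2$, two actions, deterministic rewards, and only state attacks.*

- *(a) Let $\Pi$ be any class containing the deterministic Markovian policies. Computing an optimal defense in $\Pi$ is NP-hard, even on instances where one exists.*
- *(b) It is NP-hard to find a Markovian policy with $D>0$, even when the victim's total reward always lies in $[0,1]$ and some deterministic Markovian policy has $D=1$.*

*Both statements remain true if the attacker breaks ties in the victim's favor.*

In both reductions, the victim earns nothing unless it persuades the attacker to leave the initial state alone, and doing so profitably requires solving a hard problem.

The instances in (b) are $1$-adversarial, and rescaling the victim's rewards gives any rational $\delta>0$. Thus, for Markovian defenses, a loss of at most $\delta$ can be guaranteed in polynomial time, while guaranteeing a loss strictly below $\delta$ is NP-hard.

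## 5 Conclusions

Backward induction solves the finite-horizon defense problem exactly against an adversarial attacker, and to within $\delta$ against a $\delta$-adversarial one. A single identity proves this for all three attack surfaces. For general objectives, the exact planning claim is false with randomized policies and would imply P = NP with deterministic ones.

## Appendix: Proofs for Optimal Defense

In all constructions, $\mathcal A=\{0,1\}$, and the attacker can make no manipulations beyond those listed. Payoffs and transitions ignore the action unless we say otherwise. Unlisted payoffs are $(0,0)$, and unlisted transitions in the two-step instances lead to a state $\mathsf{end}$.

### Proof of Proposition 1

The states are $u$ and $v$, play starts at $u$, and $\mathcal B(u)=\{u,v\}$. State $u$ pays $(0,1)$. State $v$ pays $(2,0)$ under action $0$ and $(1,2)$ under action $1$.

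Only one history leads to $v$, so a policy matters only through its probability $p$ of action $1$ there. The attacker earns $1$ by keeping $u$ and $2p$ by switching to $v$. Therefore
$$D(p)=\begin{cases}0,&p\le 1/2,\\ 2-p,&p>1/2.\end{cases}$$
Backward induction maximizes the victim's reward at $v$, so it selects $p=0$ and obtains $0$. The deterministic choice $p=1$ obtains $1$, by reaching $v$ and acting suboptimally there. The supremum $3/2$ is not attained. ∎

### Proof of Theorem 1

Run any policies $\pi',\nu'$, and let $x_1,m_1,x_2,m_2,\dots$ be the resulting positions and moves. Define the random pair
$$Z=\sum_t\big(Q(x_t,m_t)-U(x_t)\big).$$
By (1), $\mathbb E\,Q(x_t,m_t)=\mathbb E[c(x_t,m_t)+U(x_{t+1})]$. Since $U$ vanishes at the end of play, the sum telescopes to $\mathbb EZ=V^{\pi',\nu'}-\mathbb E\,U(x_1)$. A move that follows $\sigma$ contributes zero to $Z$, so running $(\pi,\nu)$ shows that $\mathbb E\,U(x_1)=V^{\pi,\nu}$. Hence
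$$V^{\pi',\nu'}-V^{\pi,\nu}=\mathbb EZ.\tag{2}$$

(a) Let $\pi'=\pi$, so that only the attacker's moves contribute. By the choice of $\sigma$, each term has second coordinate at most $0$, and if that coordinate is $0$, its first coordinate is at least $0$. Thus $Z_2\le0$, and $Z_1\ge0$ whenever $Z_2=0$. By (2), $\nu$ is a best response. If $\nu'$ is also a best response, then $Z_2=0$ almost surely, so (2) gives $V_1^{\pi,\nu'}\ge V_1^{\pi,\nu}$.

(b) Let $\nu'=\nu$, so that only the victim's moves contribute. Each term has first coordinate at most $0$, and (2) gives the claim.

(c) Take any $\pi'$ and any $\nu'\in BR(\pi')$. Definition 1 gives
$$D(\pi')\le V_1^{\pi',\nu'}\le V_1^{\pi',\nu}+\lambda\big(V_2^{\pi',\nu}-V_2^{\pi',\nu'}\big)+\delta\le D(\pi)+\delta.$$
The last step holds because the bracket is nonpositive and, by (b) and (a), $V_1^{\pi',\nu}\le D(\pi)$.

For the running time, (1) evaluates one finite sum for each of polynomially many pairs $(x,m)$. Let $L$ be the product of the input's denominators. By induction, each coordinate of $Q$ or $U$ computed $k\le4H$ moves from the end is an integer multiple of $L^{-k}$. Its magnitude is at most $H\max_{x,m}\|c(x,m)\|_\infty$. All numbers therefore have polynomial bit length. ∎

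### Proof of Theorem 2(a)

Subset Sum asks, given positive integers $w_1,\dots,w_n$ and $K$, whether some $J\subseteq[n]$ has $w(J):=\sum_{i\in J}w_i=K$. Write $W=w([n])$.

Play starts at $\mathsf{in}$. The feasible sets are $\mathcal B(\mathsf{in})=\{\mathsf{in},\mathsf{out}\}$ and $\mathcal B(u_i)=\{u_i,v_i\}$ for $i\in[n]$.

- State $\mathsf{out}$ pays $(0,\,W-K-\tfrac12)$.
- At $\mathsf{in}$, action $1$ leads to a uniformly random $u_i$, and action $0$ leads to $\mathsf{end}$.
- State $u_i$ pays $(nw_i,\,0)$.
- State $v_i$ pays $(0,\,(2a-1)nw_i)$ under action $a$.

Fix any policy. Let $q$ and $p_i$ be its probabilities of action $1$ at $\mathsf{in}$ and at $v_i$. These are well defined even for history-dependent policies, since a unique history leads to each of these decisions. Put $J=\{i:p_i\le\frac12\}$.

For $i\notin J$, the attacker strictly prefers $v_i$ to $u_i$. Every best response therefore leaves the victim at most $w(J)$. Moreover, the most the attacker can earn by keeping $\mathsf{in}$ is
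$$q\sum_{i\notin J}(2p_i-1)w_i\le W-w(J).$$
If $w(J)>K$, this is at most $W-K-1$. In that case every best response selects $\mathsf{out}$, and the victim earns $0$.

Conversely, given any $J$ with $w(J)\le K$, take the deterministic Markovian policy with $q=1$ and $p_i=\mathbf 1\{i\notin J\}$. The attacker strictly prefers $u_i$ for $i\in J$ and $v_i$ for $i\notin J$. It also strictly prefers $\mathsf{in}$, which is worth $W-w(J)\ge W-K$. The victim earns exactly $w(J)$ under every best response.

Hence an optimal defense in $\Pi$ exists and has value $\max\{w(J):w(J)\le K\}$, however ties are broken. If the Subset Sum instance is solvable, this value is $K>0$, and the bounds above force the set $J$ of any optimal defense to satisfy $w(J)=K$. Checking that equality decides the instance. ∎

### Proof of Theorem 2(b)

Take a CNF formula with $k\ge1$ nonempty clauses, and let $\eta=1/(5k)$. Besides $\mathsf{in}$, $\mathsf{out}$, and $\mathsf{end}$, create a state for each clause $C$, a state for each literal $\ell$, and a test state $t_z$ for each variable $z$.

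Play starts at $\mathsf{in}$, which the attacker may keep or replace by $\mathsf{out}$ or by any $t_z$. The attacker may also keep a clause state or replace it by any literal of that clause.

- State $\mathsf{in}$ pays $(1,\eta)$ and leads to a uniformly random clause.
- State $\mathsf{out}$ pays $(0,1)$.
- State $t_z$ pays $(0,\frac12)$ and leads to the literal $z$ or $\neg z$ with equal probability.
- A literal state pays $(0,a)$ under action $a$.

The victim earns $1$ if the attacker keeps $\mathsf{in}$, and $0$ otherwise. For a Markovian policy, let $p_\ell$ be the probability of action $1$ at literal $\ell$ in step $2$. The attacker's initial options are worth
$$\mathsf{in}:\ \eta+\frac1k\sum_C\max_{\ell\in C}p_\ell,\qquad \mathsf{out}:\ 1,\qquad t_z:\ \frac{1+p_z+p_{\neg z}}2.$$

Given a satisfying assignment, set each $p_\ell$ to the truth value of $\ell$. Then $\mathsf{in}$ is worth $1+\eta$ and every other option is worth $1$. The victim earns $1$ under every best response.

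Conversely, suppose some best response gives the victim positive value. Then $\mathsf{in}$ is an optimal option for the attacker. Comparing it with $\mathsf{out}$ gives
$$\sum_C\Big(1-\max_{\ell\in C}p_\ell\Big)\le k\eta=\tfrac15,$$
so every clause contains a literal with $p_\ell\ge\frac45$. Since $\mathsf{in}$ is worth at most $1+\eta$, comparing it with $t_z$ gives
$$p_z+p_{\neg z}\le1+2\eta<\tfrac85.$$
The literals with $p_\ell\ge\frac45$ therefore meet every clause and include no complementary pair. Setting them to true satisfies the formula. Thus any Markovian policy of positive value yields a satisfying assignment, however ties are broken. ∎
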